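# The gaps between the chase termination classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The sets of tuple generating dependencies (tgds) whose chase terminates on all instances form five nested classes. These correspond to the oblivious chase, the semi-oblivious chase, all fair standard chase sequences, some standard chase sequence, and the core chase. Every class is undecidable. We ask whether membership in a class becomes easier when membership in a larger one is given, and we answer the question for all ten pairs.

Exactly one pair is decidable: if the semi-oblivious chase terminates, a finite graph tells whether the oblivious chase does. For weakly acyclic sets this problem is 2EXPTIME-complete. On a single instance, a terminating oblivious chase with such a set can have four-fold exponential length, and no more. For constant-free weakly acyclic sets whose oblivious chase terminates on all instances, the bound drops to doubly exponential.

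For the other nine pairs the problem keeps its full degree of undecidability, even on sets made of full tgds and one fixed further tgd. In particular, semi-oblivious termination is RE-complete for c-stratified sets, which had been claimed to guarantee it. Termination of all fair standard sequences is $\Pi^1_1$-complete for stratified sets.

**Keywords:** Chase, Data exchange, Termination, Stratification, Undecidability

## 1. Introduction

The chase repairs a database instance with respect to a set of dependencies by adding tuples, with fresh nulls standing for unknown values. It is the basic tool for computing universal models in data exchange [9] and for answering queries under constraints [5]. Its variations differ in how much they check before adding a tuple, and a variation that checks more terminates more often. Grahne and Onet [12] arranged the sets of tgds that terminate on all instances into the hierarchy

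$$
\mathsf{CT}^{\sf obl}\subset \mathsf{CT}^{\sf sobl}\subset \mathsf{CT}^{\sf std}_{\forall\forall}\subset \mathsf{CT}^{\sf std}_{\forall\exists}\subset \mathsf{CT}^{\sf core}. \tag{1}
$$

The degree of each class is now known. The first two are RE-complete [11, 18], the third is $\Pi^1_1$-complete [7], and the last two are $\Pi^0_2$-complete [13].

The cheaper variations are at the left end of (1). Grahne and Onet therefore asked when a guarantee for the standard chase carries over to the semi-oblivious chase. They stated that it does for all the classes they reviewed, including the c-stratified sets of [19]. The following example shows that this is too optimistic.

**Example 1.** Let $\Sigma$ consist of

$$E(x,y)\to\exists z\,E(x,z)\qquad\text{and}\qquad E(x,y)\to E(y,x).$$

The first tgd holds in every instance, so no chase step can cause it to be violated. Hence $\Sigma$ is c-stratified, and the standard chase merely makes $E$ symmetric. The semi-oblivious chase on $\{E(a,b)\}$ adds $E(a,z_1)$, $E(z_1,a)$, $E(z_1,z_2)$, $E(z_2,z_1)$, and so on forever. In particular, c-stratification is not closed under semi-enrichment, which is the step used in [12, Section 6].

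One could still hope to decide, for a given set, whether the guarantee carries over. This suggests a general problem. *Knowing that $\Sigma$ lies in one class of (1), how hard is it to tell whether it lies in a smaller one?* The table gives our answer.

| Class to be decided | given $\mathsf{CT}^{\sf sobl}$ | given $\mathsf{CT}^{\sf std}_{\forall\forall}$ | given $\mathsf{CT}^{\sf std}_{\forall\exists}$ | given $\mathsf{CT}^{\sf core}$ |
|---|---|---|---|---|
| $\mathsf{CT}^{\sf obl}$ | **decidable** | RE-complete | RE-complete | RE-complete |
| $\mathsf{CT}^{\sf sobl}$ | | RE-complete | RE-complete | RE-complete |
| $\mathsf{CT}^{\sf std}_{\forall\forall}$ | | | $\Pi^1_1$-complete | $\Pi^1_1$-complete |
| $\mathsf{CT}^{\sf std}_{\forall\exists}$ | | | | $\Pi^0_2$-complete |

The analogous question for term rewriting was studied under the name *relative undecidability* by Geser, Middeldorp, Ohlebusch and Zantema [10].

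Oblivious termination has been characterized for guarded and for sticky tgds [3, 4], and rich acyclicity [15] is a sufficient condition for it. The oblivious and semi-oblivious variations have also been compared with respect to boundedness [2]. Our criterion needs no syntactic restriction.

- The oblivious chase terminates if and only if the semi-oblivious chase terminates and a graph on its nulls is acyclic (Theorem 1).
- For weakly acyclic sets, membership in $\mathsf{CT}^{\sf obl}$ is 2EXPTIME-complete (Theorem 2).
- A terminating oblivious chase with a weakly acyclic set has at most four-fold exponential length, and this is attained (Theorem 3). Termination on all instances lowers the bound by two exponentials, for constant-free sets (Theorem 4).

The other three gaps cannot be crossed effectively. Each lower bound holds for constant-free sets that have a single fixed non-full tgd and are logically equivalent to a set of full tgds.

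- $\mathsf{CT}^{\sf obl}$ and $\mathsf{CT}^{\sf sobl}$ are RE-complete within the c-stratified sets (Theorem 5).
- $\mathsf{CT}^{\sf std}_{\forall\exists}$ is $\Pi^0_2$-complete within $\mathsf{CT}^{\sf core}$ (Theorem 6).
- $\mathsf{CT}^{\sf std}_{\forall\forall}$ is $\Pi^1_1$-complete within the stratified sets (Theorem 7).

Theorem 7 strengthens the all-instances result of Carral, Gerlach, Larroque and Thomazo [7]. It does so on sets for which firing the full tgds first ends the chase in polynomially many steps, without creating a null.

Our reductions build on several earlier ideas. Letting every null run a private computation along its ancestors is due to Gogacz and Marcinkowski [11]. Larroque and Manière [17], who show that decidable query entailment does not make termination decidable, remark that the standard chase always terminates in that reduction. The bare undecidability of the second gap may thus be regarded as implicit in [11, 17]. What Theorem 5 adds is that it persists under c-stratification.

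Switching the chase off on cyclic inputs is taken from [12]. The "emergency brake" comes from Krötzsch, Marx and Rudolph [16], and the use of successive brakes to express recurrence comes from [7]. The way we hide a cycle from the stratification test adapts an example of Meier, Schmidt and Lausen [19, Example 4 of the erratum].

### Paper outline

Section 2 fixes the notation and lists the results that we use. Section 3 treats the gap between the oblivious and the semi-oblivious chase. Section 4 contains the three undecidability proofs. Conclusions appear in Section 5.

## 2. Preliminaries

**Instances and dependencies.** An *instance* is a finite set of relational atoms over constants and nulls. We treat the elements of an input instance as constants, so "null" always means an element created by the chase. A *tgd* $\xi$ is a sentence

$$\alpha(\bar x,\bar y)\to\exists\bar z\,\beta(\bar x,\bar z),$$

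with the universal quantifiers omitted. The *body* $\alpha$ and the *head* $\beta$ are conjunctions of atoms and may contain constants. The variables $\bar x$ that occur in both form the *frontier*. The tgd is *full* if $\bar z$ is empty. Sets of tgds are finite, and $\|\Sigma\|$ is the size of $\Sigma$.

**The chase.** A *trigger* on $J$ is a pair $(\xi,h)$ with $h(\alpha)\subseteq J$. It is *active* if no extension of $h$ maps $\beta$ into $J$. *Firing* it adds $h(\beta)$, with fresh nulls for $\bar z$.

- The *oblivious* chase may fire any trigger not fired before.
- The *semi-oblivious* chase may fire $(\xi,h)$ if no trigger of $\xi$ that agrees with $h$ on $\bar x$ was fired before.
- The *standard* chase may fire any active trigger.

All chase sequences are *fair*: no trigger stays eligible forever, and a finite sequence ends only when none is eligible. The union of a chase sequence therefore satisfies $\Sigma$. No trigger is fired twice, so a sequence that creates finitely many nulls is finite.

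**Termination classes.** A set is in $\mathsf{CT}^{\sf obl}$, $\mathsf{CT}^{\sf sobl}$ or $\mathsf{CT}^{\sf std}_{\forall\forall}$ if, on every instance, all sequences of the respective variation are finite. It is in $\mathsf{CT}^{\sf std}_{\forall\exists}$ if every instance has some finite standard sequence. It is in $\mathsf{CT}^{\sf core}$ if the core chase of [8] terminates on every instance. We use the following results.

**(F1)** The *critical instance* $I_\Sigma$ consists of all atoms over the schema of $\Sigma$ that can be formed from the constants of $\Sigma$ and one further constant $*$. The oblivious, respectively semi-oblivious, chase terminates on all instances if and only if it terminates on $I_\Sigma$ [18, 11]. Both classes are thus in RE.

**(F2)** The core chase terminates if and only if there is a finite universal model [8]. Hence $\mathsf{CT}^{\sf core}$ contains every set that is logically equivalent to a set of full tgds.

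**(F3)** $\mathsf{CT}^{\sf std}_{\forall\exists}$ is in $\Pi^0_2$, and $\mathsf{CT}^{\sf std}_{\forall\forall}$ is in $\Pi^1_1$ [13, 7].

A class $X$ is *decidable within* $Y$ if some algorithm halts with the correct answer on all $\Sigma\in Y$. It is *$\mathcal C$-complete within* $Y$ if $X\in\mathcal C$ and a $\mathcal C$-complete problem reduces to $X$ by a computable map whose values all lie in $Y$.

**Weak acyclicity.** The *dependency graph* of $\Sigma$ has the argument positions of the relations as vertices. From each body position of a frontier variable $x$, there is an edge to each head position of $x$ and a *special* edge to each head position of an existential variable of that tgd. The set is *weakly acyclic* if no cycle contains a special edge [9].

**Stratification.** Write $\xi\prec\xi'$ if firing an active trigger of $\xi$ on some instance $J$ yields an instance with an active trigger of $\xi'$ that is not a trigger on $J$. Define $\prec_c$ in the same way, without requiring the trigger of $\xi$ to be active. A set is *stratified* [8], respectively *c-stratified* [19], if the tgds on each cycle of $\prec$, respectively $\prec_c$, form a weakly acyclic set. In our constructions the only non-full tgd lies on no cycle, which is sufficient.

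## 3. Decidability of the first gap

### 3.1 A criterion for oblivious termination

We name nulls by Skolem terms. When $(\xi,h)$ is fired, the null for the variable $z$ is called

$$f_{\xi,z}(h(\bar x))\ \text{ in the semi-oblivious chase},\qquad g_{\xi,z}(h(\bar x),h(\bar y))\ \text{ in the oblivious chase}.$$

With these names, all sequences of one variation on $I$ have the same union. We denote it $\mathit{sobl}(I)$ or $\mathit{obl}(I)$. Constants have *depth* 0. A Skolem term has depth one more than its deepest argument, and depth 1 if it has no arguments.

Let $k\ge2$ exceed the total number of variables in $\Sigma$, and let $n_0\geq 1$ bound the number of constants in $I$ and $\Sigma$. The number $n_d$ of terms of depth at most $d$ satisfies $n_{d+1}\le k\,n_d^{\,k}$, so

$$n_d\le (k\,n_0)^{(k+1)^d}. \tag{2}$$

In particular, each of the two variations terminates if and only if its terms have bounded depth.

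**Definition 1.** The *null graph* $\Gamma(I)$ has the nulls of $\mathit{sobl}(I)$ as vertices. It has an edge $n\to m$ if there is a trigger $(\xi,h)$ on $\mathit{sobl}(I)$ such that $n$ is in the image of $h$ and $m=f_{\xi,z}(h(\bar x))$ for some $z$.

The trigger in this definition need not be the one that was fired. It may even use atoms that were derived from $m$. The next lemma shows that the oblivious chase can nevertheless follow every edge.

**Lemma 1.** *Let $s:\mathit{sobl}(I)\to\mathit{obl}(I)$ be a homomorphism, let $(\xi,h)$ be a trigger on $\mathit{sobl}(I)$, and let $m=f_{\xi,z}(h(\bar x))$. Then there is a homomorphism $s':\mathit{sobl}(I)\to\mathit{obl}(I)$ with*

$$s'(m)=g_{\xi,z}\big(s(h(\bar x)),\,s(h(\bar y))\big).$$

*Proof:* Fix a semi-oblivious sequence $I=I_0,I_1,\dots$. Each step uses fresh nulls and $\mathit{obl}(I)\models\Sigma$. Therefore every homomorphism from some $I_i$ to $\mathit{obl}(I)$ extends, step by step, to all of $\mathit{sobl}(I)$.

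Let $I_{i-1}\to I_i$ be the step that creates $m$. Its trigger agrees with $h$ on $\bar x$. So the terms $h(\bar x)$ occur in $I_{i-1}$, and the step adds the head of $\xi$ with these frontier values.

Let $s'$ agree with $s$ on $I_{i-1}$. Map each new null $f_{\xi,z'}(h(\bar x))$ to $g_{\xi,z'}(s(h(\bar x)),s(h(\bar y)))$. The pair $(\xi,s\circ h)$ is a trigger on $\mathit{obl}(I)$, and $s'$ maps the new atoms to the atoms that this trigger produces. Thus $s'$ is a homomorphism on $I_i$, and we extend it. ■

**Theorem 1.** *Let $\Sigma$ be any set of tgds, $I$ an instance, and $\ell\ge1$. Then $\mathit{obl}(I)$ has a term of depth at least $\ell$ if and only if $\Gamma(I)$ has a walk with $\ell$ vertices. Consequently, the oblivious chase terminates on $I$ if and only if the semi-oblivious chase terminates on $I$ and $\Gamma(I)$ is acyclic.*

*Proof:* Let $\pi$ fix the constants and send $g_{\xi,z}(\bar t,\bar u)$ to $f_{\xi,z}(\pi(\bar t))$, where $\bar t$ are the frontier values. By induction along an oblivious sequence, $\pi$ is a homomorphism from $\mathit{obl}(I)$ to $\mathit{sobl}(I)$.

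A term of depth at least $\ell$ gives nulls $t_1,\dots,t_\ell$, each an argument of the next. If $(\xi,h)$ creates $t_{i+1}$, then $(\xi,\pi\circ h)$ witnesses the edge $\pi(t_i)\to\pi(t_{i+1})$. This gives the required walk.

Conversely, let $m_1\to\dots\to m_\ell$ be a walk. The identity on $I$ extends to a homomorphism $\mathit{sobl}(I)\to\mathit{obl}(I)$. Applying Lemma 1 to the trigger that created $m_1$, we get a homomorphism $s_1$ for which $s_1(m_1)$ has depth at least 1. Given $s_i$, apply Lemma 1 to a trigger witnessing $m_i\to m_{i+1}$. We obtain $s_{i+1}$ such that $s_i(m_i)$ is an argument of $s_{i+1}(m_{i+1})$. Hence $s_\ell(m_\ell)$ has depth at least $\ell$.

So $\mathit{obl}(I)$ is finite if and only if the walks of $\Gamma(I)$ have bounded length. If $\mathit{sobl}(I)$ is finite, this means that $\Gamma(I)$ is acyclic. If it is infinite, it has arbitrarily deep terms. The walks are then unbounded, because a null has an edge to every null of which it is an argument. ■

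Applying the theorem to the critical instance, we get the following from (F1).

**Corollary 1.** *$\mathsf{CT}^{\sf obl}$ is decidable within $\mathsf{CT}^{\sf sobl}$.*

### 3.2 Weakly acyclic sets

Weakly acyclic sets are in $\mathsf{CT}^{\sf sobl}$, but they need not be in $\mathsf{CT}^{\sf obl}$ [12]. We now determine the cost of telling which of them are.

Let $p$ be the number of positions of a weakly acyclic $\Sigma$. A term of depth $d\geq 1$ in $\mathit{sobl}(I)$ yields a walk in the dependency graph with at least $d-1$ special edges [9]. All terms of $\mathit{sobl}(I)$ therefore have depth at most $p$.

**Theorem 2.** *Deciding whether a weakly acyclic set is in $\mathsf{CT}^{\sf obl}$ is 2EXPTIME-complete.*

*Proof:* By (2), the instance $\mathit{sobl}(I_\Sigma)$ and its triggers can be computed in doubly exponential time. Theorem 1 then gives the upper bound.

For the lower bound we use a result of Calì, Gottlob and Pieris [6]. Given a weakly acyclic set $\Sigma_0$ with non-empty bodies, an instance $D$ and a Boolean conjunctive query $q$, it is 2EXPTIME-hard to decide whether $D\cup\Sigma_0\models q$.

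For a conjunction $\gamma$, let $\gamma^v$ be obtained by giving every atom the new first argument $v$. The set $\Sigma$ contains, for each $\xi\in\Sigma_0$, the two tgds

$$\alpha^v(\bar x,\bar y)\to F_\xi(v,\bar x),\qquad F_\xi(v,\bar x)\to\exists\bar z\,\beta^v(\bar x,\bar z),$$

where $F_\xi$ is new. It also contains the tgd

$$\rho:\quad q^u\to\exists v\,D^v,$$

whose frontier is empty.

We first check that $\Sigma$ is weakly acyclic. The tgd $\rho$ contributes no edges. An edge into a first position is not special and starts at a first position, so a cycle with a special edge avoids first positions. Skipping the $F_\xi$-positions would turn it into such a cycle for $\Sigma_0$, which does not exist.

In $\mathit{sobl}(I_\Sigma)$ the tgd $\rho$ creates exactly one null $\nu$. Let the *tag* of $\nu$ be $\nu$, and let the tag of any other null be its first argument. By induction, a null occurs only in atoms whose first argument is its tag. The atoms with first argument $\nu$, other than the $F_\xi$-atoms, form a copy of the semi-oblivious chase of $D$ with $\Sigma_0$. Thus $q^\nu$ has a match if and only if $D\cup\Sigma_0\models q$.

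If there is such a match, then $\Gamma(I_\Sigma)$ has the loop $\nu\to\nu$.

Suppose there is none. In an edge $n\to m$ with $m\ne\nu$, the null $n$ is an argument of $m$ and has the same tag. A cycle would therefore pass through $\nu$ and consist of nulls with tag $\nu$. Its edge into $\nu$ would come from a match of $q^\nu$, a contradiction.

By Theorem 1 and (F1), $\Sigma\in\mathsf{CT}^{\sf obl}$ if and only if $D\cup\Sigma_0\not\models q$. ■

Theorem 1 also bounds the length of a terminating oblivious chase, and the bound is reached.

**Theorem 3.**

1. *If $\Sigma$ is weakly acyclic and the oblivious chase terminates on $I$, then its length is at most four-fold exponential in the size of $\Sigma$ and $I$.*
2. *There are a fixed instance $I$ and constant-free weakly acyclic sets $\Sigma_n$, each of $O(n)$ tgds with a bounded number of atoms of arity at most 3, with the following property. For $N=2^{2^n}$, the oblivious chase on $I$ terminates after creating at least $2^{2^{N-1}}$ nulls, while the semi-oblivious chase creates $O(N)$.*

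*Proof:* For part 1, the number of vertices of $\Gamma(I)$ is at most doubly exponential by (2). The graph is acyclic, so this number bounds the depth of $\mathit{obl}(I)$. A second use of (2) bounds the number of terms, and hence the number of triggers.

For part 2, let $I=\{L_0(0),L_0(1),\mathit{Min}_0(0),\mathit{Max}_0(1),\mathit{Next}_0(0,1)\}$. We build a long linear order as in [6], using for each $i<n$ the tgds

$$
\begin{aligned}
L_i(x),L_i(y)&\to\exists z\,M_i(x,y,z),L_{i+1}(z)\\
\mathit{Min}_i(x),M_i(x,x,z)&\to \mathit{Min}_{i+1}(z)\\
\mathit{Max}_i(x),M_i(x,x,z)&\to \mathit{Max}_{i+1}(z)\\
M_i(x,y,z),M_i(x,y',z'),\mathit{Next}_i(y,y')&\to \mathit{Next}_{i+1}(z,z')\\
M_i(x,y,z),M_i(x',y',z'),\mathit{Next}_i(x,x'),\mathit{Max}_i(y),\mathit{Min}_i(y')&\to \mathit{Next}_{i+1}(z,z').
\end{aligned}
$$

In both variations, $L_{i+1}$ receives one null for each pair from $L_i$, ordered lexicographically. So $\mathit{Next}_n$ is a path $e_0,\dots,e_{N-1}$. We add

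$$\mathit{Min}_n(x),L_0(y)\to U(x,y),\qquad \mathit{Next}_n(x,x'),U(x,y),U(x,y')\to\exists z\,U(x',z).$$

Let $u_j$ be the number of $U$-atoms with first argument $e_j$. In the oblivious chase $u_0=2$ and $u_{j+1}=u_j^2$. The chase is thus finite, and $u_{N-1}=2^{2^{N-1}}$. In the semi-oblivious chase $u_j=1$ for $j\geq1$.

To verify weak acyclicity, give level $i$ to the positions of the relations with subscript $i$, except that the third position of $M_i$ gets level $i+1$. Give the two positions of $U$ the levels $n$ and $n+1$. No edge lowers the level, and every special edge raises it. ■

The sets $\Sigma_n$ do not terminate on the critical instance. For constant-free sets we show that this is unavoidable, which requires a few more notions.

A *firing* is a trigger of a non-full tgd on $\mathit{obl}(I)$. A firing $\sigma$ is a *parent* of $\tau=(\xi,h)$ if a null created by $\sigma$ is in the image of $h$. It is a *frontier parent* if such a null is among $h(\bar x)$. Let $A(\tau)$ consist of $\tau$ and all its ancestors. A set of firings is *closed* if it contains the parents of its members.

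**Lemma 2.** *Let $\Sigma\in\mathsf{CT}^{\sf obl}$ be constant-free. If $\sigma\ne\tau$ are firings of the same tgd and $\sigma\in A(\tau)$, then $\sigma\in A(\rho)$ for some frontier parent $\rho$ of $\tau$.*

*Proof:* We may assume that $I$ uses only relations of $\Sigma$. Call a firing $\lambda$ *late* if $\sigma\in A(\lambda)$. Define $\kappa$ on the terms of $\mathit{obl}(I)$ as follows. A null $g_{\eta,z}(\bar t,\bar u)$ created by a late firing, with frontier values $\bar t$, goes to $f_{\eta,z}(\kappa(\bar t))$. Every other term goes to $*$.

By induction along an oblivious sequence, $\kappa$ maps $\mathit{obl}(I)$ into $\mathit{sobl}(I_\Sigma)$. Indeed, the atoms of $I$ and the atoms produced by firings that are not late go into $I_\Sigma$. The atoms produced by any other trigger $(\eta,h)$ go to those produced by $(\eta,\kappa\circ h)$.

Choose firings $\sigma=\sigma_0,\dots,\sigma_m=\tau$, each a parent of the next. For $i<m$, let $t_i$ be a null of $\sigma_i$ that is used by $\sigma_{i+1}$. Let $t_m$ be the null of $\tau$ for the same existential variable as $t_0$. All these firings are late, so $\kappa(t_0)\to\dots\to\kappa(t_m)$ is a walk in $\Gamma(I_\Sigma)$.

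No parent of $\sigma$ is late. If no frontier parent of $\tau$ were late, then $\kappa(t_0)$ and $\kappa(t_m)$ would be the same term $f_{\xi,z}(*,\dots,*)$. The walk would contain a cycle, contradicting Theorem 1. ■

**Theorem 4.** *There is a polynomial $r$ such that, for every constant-free weakly acyclic $\Sigma\in\mathsf{CT}^{\sf obl}$ and every instance $I$, the oblivious chase creates at most $(|\mathit{dom}(I)|+2)^{2^{r(\|\Sigma\|)}}$ nulls.*

*Proof:* Let $\mathit{Fr}(\tau)$ consist of $\tau$ and the firings reached from it by repeatedly taking frontier parents. The map $\pi$ sends a chain of frontier parents to nested terms of $\mathit{sobl}(I)$, so such a chain has at most $p$ members. Hence $|\mathit{Fr}(\tau)|\le k^p$.

Put $G_0=0$ and $G_j=k^p(1+kG_{j-1})$. We claim that if $B$ is closed and the firings in $A(\tau)\setminus B$ use at most $j$ different tgds, then $|A(\tau)\setminus B|\le G_j$. We use induction on $j$, the case $j=0$ being trivial.

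For $\sigma\in \mathit{Fr}(\tau)\setminus B$, let $B_\sigma$ be the union of $B$ and the sets $A(\rho)$ for the frontier parents $\rho$ of $\sigma$. This set is closed.

Take $\lambda\in A(\tau)\setminus B$. Descend from $\tau$ through frontier parents for as long as $\lambda$ stays in their $A$-set. We reach some $\sigma\in\mathit{Fr}(\tau)$ with $\lambda\in A(\sigma)$, and with $\lambda\notin A(\rho)$ for all frontier parents $\rho$ of $\sigma$. Since $B$ is closed, $\sigma\notin B$. So either $\lambda=\sigma$, or $\lambda\in A(\sigma')\setminus B_\sigma$ for one of the at most $k$ parents $\sigma'$ of $\sigma$.

The set $A(\sigma')\setminus B_\sigma$ is contained in $A(\tau)\setminus B$. By Lemma 2 it has no firing of the tgd of $\sigma$. It therefore uses at most $j-1$ tgds and has at most $G_{j-1}$ members. Summing over $\sigma$ and $\sigma'$ proves the claim.

There are fewer than $k$ non-full tgds. Taking $B=\emptyset$ gives $|A(\tau)|\le G$, where $G=(2k^{p+1})^k$.

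A firing $\tau$ is determined by a list of $A(\tau)$, parents first, that gives the tgd of each member and the values of its body variables. Each value is a constant of $I$ or one of at most $kG$ nulls of earlier members. Hence there are at most $\big(k\,(n_0+kG)^k\big)^{G}$ firings, and each creates fewer than $k$ nulls. ■

The double exponential cannot be lowered. Without its last two tgds, $\Sigma_n$ creates the same number of nulls in both variations. It is then in $\mathsf{CT}^{\sf obl}$, and it still creates at least $2^{2^n}$ nulls on $I$.

## 4. Undecidability of the other gaps

In all three reductions, the nulls grow as a forest above the input instance. A null may have children only if the word along its ancestors passes a test. We first describe the full tgds that carry out the test.

### 4.1 Reading the ancestors of a null

For a non-empty word $u=a_1\dots a_j$ over $\{0,1\}$, let

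$$I_u=\{\mathit{First}(p_0),\mathit{Last}(p_j)\}\cup\{S_{a_i}(p_{i-1},p_i):1\le i\le j\}.$$

We use the fact that Datalog captures polynomial time on words [20; 1, Section 17.4], in the following form.

**(F4)** From a polynomially clocked Turing machine deciding a set $X$ of pairs $(u,i)$ with $0\le i\le|u|$, one can compute constant-free full tgds that derive $\mathit{Sel}(p_i)$ from $I_u$ if and only if $(u,i)\in X$. The relations of $I_u$ occur in no head.

The usual statement allows negated input atoms. They are not needed here, since on $I_u$ their complements are positively definable from the transitive closure of $S_0\cup S_1$.

**Definition 2.** A *test* is a set $\Pi$ of constant-free full tgds with a nullary relation $\mathit{Go}$ that occurs in no body. Its heads do not use the relations of $I_u$ or a distinguished binary relation $P$. Every body has an atom that is not a $P$-atom. The test *accepts $u$ over* an instance $I$ if it derives $\mathit{Go}$ from $I_u$ together with the $P$-atoms of $I$. Here the $p_i$ are taken outside $I$.

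By (F4), every polynomial-time set of non-empty words is accepted by a test without $P$.

The *reader* $R(\Pi)$ uses further relations $E_0,E_1,\mathit{Root}$ and $\mathit{Ok}$. Every relation of the test other than $P$, including those of $I_u$, gets two new leading arguments $x,y$. We call these relations *private*. Their atoms describe a run of the test on the path from $y$ to $x$. For all $a,b\in\{0,1\}$, the reader contains

$$
\begin{aligned}
&(\mathrm{R1})& E_a(y,x)&\to \mathit{Go}(x,x)\\
&(\mathrm{R2})& \mathit{Go}(x,y),E_a(y',y)&\to \mathit{First}(x,y',y'),\mathit{Last}(x,y',x),S_a(x,y',y',y)\\
&(\mathrm{R3})& \mathit{Go}(x,y),E_a(y',y),S_b(x,y,s,t)&\to S_b(x,y',s,t)\\
&(\mathrm{R4})& \mathit{Go}(x,y),\mathit{Root}(y)&\to \mathit{Ok}(x).
\end{aligned}
$$

It also contains the tgds of $\Pi$, with $x,y$ prefixed to every atom that is not a $P$-atom.

An *edge* is an $E_0$-atom or an $E_1$-atom. A *path* $v_0,\dots,v_j$ with *label* $a_1\dots a_j$ consists of the edges $E_{a_i}(v_{i-1},v_i)$, where $j\geq1$.

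**Lemma 3.**

1. *Let $J$ contain $\mathit{Root}(v_0)$ and a path $v_0,\dots,v_j$. If $\Pi$ accepts every non-empty suffix of its label over $J$, then $R(\Pi)$ derives $\mathit{Ok}(v_j)$ from $J$.*
2. *Let $K$ be the union of a chase sequence from $I$ with a set $\Sigma\supseteq R(\Pi)$. Assume that no tgd outside $R(\Pi)$ has $P$, $\mathit{Root}$, $\mathit{Ok}$ or a private relation in its head. Let $v_0,\dots,v_j$ be a path of distinct nulls in $K$, such that exactly one edge of $K$ enters each of $v_1,\dots,v_j$. If $\mathit{Ok}(v_j)\in K$, then $\Pi$ accepts the label over $I$.*

*Proof:* Put $x=v_j$.

For part 1, (R1) gives $\mathit{Go}(x,v_j)$. Suppose that $\mathit{Go}(x,v_i)$ has been derived for some $i\geq1$, together with the atoms describing the path from $v_i$ to $x$. Then (R2) and (R3) produce an image of $I_{a_i\dots a_j}$ with prefix $x,v_{i-1}$. The tgds of $\Pi$ derive $\mathit{Go}(x,v_{i-1})$ from it. In the end we have $\mathit{Go}(x,v_0)$, and (R4) applies.

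For part 2, suppose that the label is rejected. For $i<j$, let $Z_i$ be the closure under $\Pi$ of the $P$-atoms of $I$ and the copy of $I_{a_{i+1}\dots a_j}$ on $v_i,\dots,v_j$. Let $Z_j=\{\mathit{Go}\}$. Then $\mathit{Go}\notin Z_0$.

We show by induction along the sequence that every private atom $Q(x,y,\bar t)$ has $y=v_i$ and $Q(\bar t)\in Z_i$ for some $i$. There are no such atoms in $I$, since $x$ is a null.

- (R1) adds only $\mathit{Go}(x,v_j)$.
- In (R2) and (R3), the atom $\mathit{Go}(x,y)$ forces $y=v_i$ with $i\ge1$. Then $y'=v_{i-1}$ and $a=a_i$, so the new atoms belong to the copy of $I_{a_i\dots a_j}$.
- A tgd of $\Pi$ has a private body atom other than $\mathit{Go}$. So $i<j$, and $Z_i$ is closed under $\Pi$.

Thus $\mathit{Go}(x,y)$ holds only when $y$ is a null. Since $\mathit{Root}$ holds only of elements of $I$, the atom $\mathit{Ok}(x)$ is never derived. ■

### 4.2 The second and the fourth gap

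Consider the tgds

$$
\begin{aligned}
\xi_1:&& E_0(x,y),\mathit{Root}(y)&\to\exists z\,E_0(x,z)\\
\xi_2:&& E_0(x,y),\mathit{Root}(y)&\to\exists z\,E_0(x,z),H(x)\\
\eta:&& \mathit{Ok}(x),\mathit{Root}(y)&\to E_0(x,y).
\end{aligned}
$$

The tgd $\xi_1$ holds in every instance, and $\xi_2$ is its semi-enrichment in the sense of [12]. Let $\Sigma_1(\Pi)=R(\Pi)\cup\{\xi_1,\eta\}$. Let $\Sigma_2(\Pi)$ consist of $R(\Pi)\cup\{\xi_2,\eta\}$ and

$$
\begin{aligned}
P(u,v)&\to P^+(u,v)\\
P^+(u,v),P(v,w)&\to P^+(u,w)\\
P^+(u,u),E_0(x,y),\mathit{Root}(y)&\to H(x).
\end{aligned}
$$

**Lemma 4.**

1. *If $\Pi$ rejects $0^j$ over $I$ for some $j\ge1$, then all oblivious, semi-oblivious and standard sequences from $I$ with $\Sigma_1(\Pi)$ or $\Sigma_2(\Pi)$ are finite.*
2. *Let $I$ consist of $\mathit{Root}(r)$, $E_0(r,r)$ and an acyclic set of $P$-atoms. Suppose that $\Pi$ accepts $0^j$ over $I$ for all $j\geq1$. Then all semi-oblivious sequences from $I$ with $\Sigma_1(\Pi)$ are infinite, and so are all standard sequences from $I$ with $\Sigma_2(\Pi)$.*

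*Proof:* Let $K$ be the union of the sequence. Call a null a *child* of $x$ if it was created with frontier value $x$.

For part 1, a trigger of $\xi_1$ or $\xi_2$ is determined by $x$ and an element of $\mathit{Root}$. So every element has finitely many children. The only edge entering a null comes from its parent, because $\eta$ adds edges only into $\mathit{Root}$.

If a null $x$ has a child, then the first edge leaving $x$ was added by $\eta$, so $\mathit{Ok}(x)\in K$. By Lemma 3(2), if $v_0,\dots,v_j$ are nulls, each a child of the preceding one, then $v_j$ has no child. The forest is finitely branching and has bounded height, so it is finite.

For part 2, we find $r=v_0,v_1,\dots$, each a child of the preceding one. Given $v_0,\dots,v_i$, we have $E_0(v_i,r)\in K$. This holds by assumption for $i=0$, and by Lemma 3(1) and $\eta$ for $i>0$.

The semi-oblivious chase must then fire $\xi_1$ with frontier value $v_i$. In the standard chase with $\Sigma_2(\Pi)$ we must have $H(v_i)\in K$. Since $P$ is acyclic, only a firing of $\xi_2$ with frontier value $v_i$ can add this atom. In both cases $v_i$ has a child. ■

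**Theorem 5.** *$\mathsf{CT}^{\sf obl}$ and $\mathsf{CT}^{\sf sobl}$ are RE-complete within the c-stratified sets, and within $\mathsf{CT}^{\sf std}_{\forall\forall}$. This holds for constant-free sets whose only non-full tgd is $\xi_1$.*

*Proof:* Given a Turing machine $M$, let $\Pi$ accept $u$ if and only if $M$ does not halt on the empty input within $|u|$ steps. If $M$ halts, then $\Sigma_1(\Pi)\in\mathsf{CT}^{\sf obl}$ by Lemma 4(1). Otherwise $\Sigma_1(\Pi)\notin\mathsf{CT}^{\sf sobl}$ by Lemma 4(2). The upper bounds are (F1).

No trigger of $\xi_1$ is ever active. So $\xi_1$ has no predecessor under $\prec_c$, and the set is c-stratified. For the same reason, every standard sequence fires only full tgds and is finite. ■

It follows that no computable function of $\Sigma$ bounds the length of the semi-oblivious chase for the c-stratified sets in $\mathsf{CT}^{\sf sobl}$, even on the instance $\{\mathit{Root}(r),E_0(r,r)\}$. Such a bound would decide whether $M$ halts.

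**Theorem 6.** *$\mathsf{CT}^{\sf std}_{\forall\exists}$ is $\Pi^0_2$-complete within $\mathsf{CT}^{\sf core}$. This holds for constant-free sets whose only non-full tgd is $\xi_2$.*

*Proof:* The upper bound is (F3). The tgd $\xi_2$ is logically equivalent to $E_0(x,y),\mathit{Root}(y)\to H(x)$. By (F2), every set $\Sigma_2(\Pi)$ is therefore in $\mathsf{CT}^{\sf core}$.

We reduce from the problem of whether a Turing machine $M$ halts on all inputs $i\in\mathbb N$. Use (F4) to derive $\mathit{Sel}(p_i)$ when $i=|u|$ or when $M$ does not halt on $i$ within $|u|$ steps. Complete the test $\Pi$ with

$$
\begin{aligned}
\mathit{First}(s),P(v,v')&\to \mathit{Walk}(s,v)\\
\mathit{Walk}(s,v),S_0(s,s'),P(v,v')&\to \mathit{Walk}(s',v')\\
\mathit{Walk}(s,v),\mathit{Sel}(s)&\to \mathit{Go}.
\end{aligned}
$$

Then $\Pi$ accepts $0^j$ if and only if $P$ is non-empty and has a walk with $i$ edges for some selected $i\le j$.

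Suppose that $M$ does not halt on $n$. Let $P$ be a path with $n+1$ edges. Every $0^j$ is accepted, using $i=\min(j,n)$. By Lemma 4(2), $\Sigma_2(\Pi)\notin\mathsf{CT}^{\sf std}_{\forall\exists}$.

Now suppose that $M$ halts on all inputs, and let $I$ be any instance.

- If $P$ is acyclic in $I$, its walks have at most $n$ edges for some $n$. Choose $j>n$ larger than the running times of $M$ on $0,\dots,n$. Then $0^j$ is rejected, and Lemma 4(1) applies.
- If $P$ has a cycle, fire active triggers of full tgds until none is left. The result contains an atom $P^+(u,u)$, and hence $H(x)$ for every trigger of $\xi_2$. It satisfies $\xi_2$ with $z=y$, so the sequence has terminated.

Thus $\Sigma_2(\Pi)\in\mathsf{CT}^{\sf std}_{\forall\exists}$. ■

### 4.3 The third gap

Let $\Pi$ be a test without $P$. We abbreviate $T(x,b,y,y,y,y)$ as $T(x,b,[y])$. The set $\Sigma_3(\Pi)$ consists of $R(\Pi)$ and the following four tgds.

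$$
\begin{aligned}
\xi_3:\quad& T(x,b,[y])\to\exists z_0,z_1,c,d\;\;T(x,b,z_0,z_1,c,d),\mathit{On}(z_0)\\
\mathit{release}:\quad& T(x,b,[y])\to \mathit{On}(y)\\
\mathit{confirm}:\quad& T(x,b,z_0,z_1,c,d),\mathit{On}(z_0),T(x,b,[y]),\mathit{On}(y)\\
&\qquad\to E_0(x,z_0),E_1(x,z_1),\mathit{Node}(z_0,c,b),\mathit{Node}(z_1,c,d)\\
\mathit{request}:\quad& \mathit{Ok}(x),\mathit{Node}(x,c,b)\to T(x,b,[b]),T(x,b,[c]).
\end{aligned}
$$

The frontier of $\xi_3$ is $(x,b)$. Its triggers with these values are inactive exactly when there is an atom $T(x,b,t,\dots)$ with $\mathit{On}(t)$.

Intuitively, $b$ is a brake. Fairness eventually turns it on, and this stops every branch that still carries it. A 0-child inherits the brake of its parent, while a 1-child gets the new brake $d$. An infinite branch must therefore take infinitely many 1-edges. The null $c$ prevents elements other than the children from starting infinitely many branches.

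**Lemma 5.** *$\Sigma_3(\Pi)$ is stratified. On every instance, firing the full tgds first gives a finite standard sequence that creates no nulls.*

*Proof:* The tgd *release* logically implies $\xi_3$, which gives the second statement. For the first, we show that $\xi_3$ has no successor under $\prec$.

Fire an active trigger of $\xi_3$ on $J$, with frontier values $(x,b)$. The new atoms are $T(x,b,z_0,z_1,c,d)$ and $\mathit{On}(z_0)$, with four distinct fresh nulls. Neither has the form $T(\cdot,\cdot,[y])$, so only *confirm* can gain a trigger.

In such a trigger the third body atom lies in $J$, and hence so does the fourth. One of the first two body atoms is then new, so the variable $z_0$ is mapped to the fresh null $z_0$. This null occurs in only one $T$-atom, so the first two arguments of both $T$-atoms are $(x,b)$. Therefore $J$ contains $T(x,b,[y])$ and $\mathit{On}(y)$ for some $y$. The fired trigger was then not active, a contradiction. ■

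Call an infinite word over $\{0,1\}$ *good* if it has infinitely many 1's and $\Pi$ accepts all its non-empty finite factors.

**Lemma 6.** *If some standard sequence with $\Sigma_3(\Pi)$ is infinite, then there is a good word.*

*Proof:* Let the sequence start from $I$ and have union $K$. When $\xi_3$ fires with frontier values $(x,b)$, we call the nulls $z_0,z_1$ *nodes* and *children* of $x$. We call the nulls $c,d$ *switches*. The *brake* of $z_0$ is $b$, and the brake of $z_1$ is $d$. Note that $\xi_3$ fires at most once for each pair $(x,b)$.

*(a) The atoms at a node.* By induction along the sequence, no node occurs in position 2, 5 or 6 of a $T$-atom, or in position 2 or 3 of a $\mathit{Node}$-atom. So *request* never puts a node in position 3 or 4. The only $T$-atom with a given node in one of these two positions is thus the atom that created it.

Consequently, the only edge that can enter $z_a$ is $E_a(x,z_a)$. There is at most one $\mathit{Node}$-atom with first argument $z_a$. Its last argument is the brake of $z_a$, and it is derived together with that edge.

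*(b) Blocked pairs.* Consider the first $T$-atom that begins with a pair $(x,b)$. Unless it is in $I$, it is added by *request* from atoms $\mathit{Ok}(x)$ and $\mathit{Node}(x,c,b)$. If $\mathit{On}(b)$ or $\mathit{On}(c)$ is present at that moment, then $\xi_3$ never fires for $(x,b)$.

*(c) Switches have no children.* Let $s$ be a switch. An atom $\mathit{Node}(s,c,b)$ is derived from a $T$-atom with $s$ in position 3 or 4. That atom is not in $I$ and is not produced by $\xi_3$, so it has the form $T(\cdot,\cdot,[s])$. Hence $c=s$, and the body of *confirm* already contained $\mathit{On}(s)$. By (b), $s$ has no children.

*(d) Every element has finitely many children.* For nodes this follows from (a) and (b). Let $x\in\mathit{dom}(I)$. An atom $\mathit{Node}(x,c,b)$ is in $I$, or is derived from a $T$-atom of $I$, or is derived from an atom $T(\cdot,\cdot,[x])$. In each case $c\in\mathit{dom}(I)$.

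So only finitely many values $c$ occur in firings of *request* for $x$. Each of them appears in an atom $T(x,b,[c])$, and by fairness $\mathit{On}(c)$ is eventually present. Once all of them are on, every newly appearing pair $(x,b)$ is blocked by (b). Only finitely many pairs appear before that moment.

*(e) An infinite branch.* The sequence creates infinitely many nodes. By (c), (d) and König's lemma, there are nodes $v_0,v_1,\dots$, each a child of the preceding one. Let $b_i$ be the brake of $v_i$. Since $v_i$ has a child, (a) and (b) show that $K$ contains

- the atom $\mathit{Ok}(v_i)$,
- the atom $T(v_i,b_i,[b_i])$, and
- for $i\geq1$, exactly one edge $E_{a_i}(v_{i-1},v_i)$ entering $v_i$.

By Lemma 3(2), all non-empty factors of $a_1a_2\dots$ are accepted.

If $a_i=0$, then $b_i=b_{i-1}$. So if the word had finitely many 1's, then $b_i$ would equal some fixed $b$ for all large $i$. By fairness, $\mathit{On}(b)$ is present from some step on. By (b), a node with brake $b$ that is created after this step has no child. This is a contradiction, so the word is good. ■

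**Lemma 7.** *If there is a good word, then some standard sequence with $\Sigma_3(\Pi)$ is infinite.*

*Proof:* Let $a_1a_2\dots$ be good, and let

$$I=\{\mathit{Root}(v_0),\mathit{Ok}(v_0),\mathit{Node}(v_0,c_0,b_0)\},$$

with three distinct constants. We build the sequence in rounds $i=0,1,\dots$, maintaining the following invariant. At the start of round $i$,

- no $T$-atom begins with $v_i$, and neither $\mathit{On}(b_i)$ nor $\mathit{On}(c_i)$ is present;
- the atoms $\mathit{Ok}(v_i)$ and $\mathit{Node}(v_i,c_i,b_i)$ are present;
- if $i\ge1$, there is a path $v_0,\dots,v_i$ with label $a_1\dots a_i$.

Round $i$ has four steps.

1. Fire *request* to add $T(v_i,b_i,[b_i])$ and $T(v_i,b_i,[c_i])$. Call the resulting instance $J_i$.
2. By the invariant, the triggers of $\xi_3$ for $(v_i,b_i)$ are active. Fire one of them, creating $z_0,z_1,c,d$. Put $v_{i+1}=z_{a_{i+1}}$ and $c_{i+1}=c$. Put $b_{i+1}=b_i$ if $a_{i+1}=0$, and $b_{i+1}=d$ otherwise.
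3. If $a_{i+1}=1$, go through the finitely many triggers on $J_i$ and fire each one that is still active when its turn comes.
4. Fire *release* to add $\mathit{On}(c_i)$, unless it is already present. Fire *confirm* to add $E_{a_{i+1}}(v_i,v_{i+1})$ and $\mathit{Node}(v_{i+1},c_{i+1},b_{i+1})$. Then fire active triggers of $R(\Pi)$ until none is left.

By Lemma 3(1), the atom $\mathit{Ok}(v_{i+1})$ is present after step 4.

Step 3 adds only atoms over $\mathit{dom}(J_i)$ and nulls that it creates itself. It is performed only when $v_{i+1}$, $c_{i+1}$ and $b_{i+1}$ were all created in step 2, so it mentions none of them. Outside step 3, the round turns on only $z_0$ and $c_i$, and both differ from $b_{i+1}$ and $c_{i+1}$. It also adds no $T$-atom beginning with $v_{i+1}$. The invariant is therefore maintained.

The sequence is infinite. Since the word has infinitely many 1's, every trigger that ever appears is a trigger on some $J_i$ with $a_{i+1}=1$. It is inactive after step 3 of that round, so the sequence is fair. ■

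We are now ready for the last result.

**Theorem 7.** *$\mathsf{CT}^{\sf std}_{\forall\forall}$ is $\Pi^1_1$-complete within the stratified sets, and within $\mathsf{CT}^{\sf std}_{\forall\exists}$. This holds for constant-free sets that consist of $\xi_3$ and full tgds that logically imply $\xi_3$.*

*Proof:* The upper bound is (F3). For the lower bound we use Harel's theorem [14]: it is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine $M$ has a computation on the empty tape that visits a given state $q$ infinitely often. We may assume that $M$ has at most two choices in each step.

Let a positive integer with binary expansion $1w$ encode the sequence of choices $w$. Write $n\sqsubset m$ if

- $n$ and $m$ are positive,
- the sequence of $n$ is a proper prefix of the sequence of $m$, and
- the sequence of $m$ describes a finite computation that ends in $q$.

The machine has a computation visiting $q$ infinitely often if and only if there is an infinite chain $n_1\sqsubset n_2\sqsubset\cdots$.

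Let $\Pi$ accept $u$ if and only if $n\sqsubset m$ holds for every factor $10^n10^m1$ of $u$. This condition can be checked in polynomial time, so (F4) provides $\Pi$. An infinite chain gives the good word $10^{n_1}10^{n_2}1\cdots$. Conversely, the distances between consecutive 1's in a good word give an infinite chain.

By Lemmas 6 and 7, $\Sigma_3(\Pi)\in\mathsf{CT}^{\sf std}_{\forall\forall}$ if and only if $M$ has no such computation. Lemma 5 gives the remaining claims. ■

Corollary 1 and Theorems 5, 6 and 7, together with the inclusions (1), give all entries of the table in Section 1.

## 5. Conclusions

We have determined how much a termination guarantee for one chase variation tells about the cheaper ones. The passage from the semi-oblivious to the oblivious chase is effective, and for weakly acyclic sets we have matching bounds on its complexity and on the length of the chase. For every other pair of classes, the guarantee leaves the degree of the problem unchanged. In particular, no algorithm can recognize the c-stratified sets on which the semi-oblivious chase may safely replace the standard one, or the stratified sets on which every fair order of firing is safe.

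Two questions remain open. The sets in Theorem 5 contain recursive full tgds, and we do not know whether $\mathsf{CT}^{\sf sobl}$ is decidable for sets on which $\prec_c$ has no cycle at all. We have also proved Theorem 4 only for constant-free sets.
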